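# A Short Proof of the Optimal Convergence Rate of Empirical Bayes Tests for Uniform Distributions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Liang (2002) proved an explicit regret bound of order $n^{-1}$ for a kernel empirical Bayes test for uniform distributions. We give a short, self-contained proof under the same assumptions and with a smaller constant. It rests on one elementary bound for the probability of a wrong decision, valid on both sides of the critical point and at every distance from it. The matching minimax lower bound is also proved directly.

*Keywords:* Empirical Bayes test, linear loss, minimax regret, rate of convergence, uniform distribution.

## 1. Introduction

An empirical Bayes procedure, in the sense of Robbins (1956), uses observations from $n$ earlier decision problems to imitate the Bayes procedure for an unknown prior. Its excess over the minimum Bayes risk is called its regret. Testing for the uniform family has been treated in this way by Gupta and Hsiao (1983), Van Houwelingen (1987), Liang (1990), Tahir (1992) and Karunamuni (1999).

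Liang (2002) considered priors whose marginal density is a polynomial on an interval. His main result, Theorem 3.1 of that paper, bounds the regret of a test $\delta_n^*$ by an explicit multiple of $n^{-1}$. His proof, the only one we know of, divides the regret into four integrals. Two are estimated by Chebyshev's inequality and two by Bernstein's inequality, each with its own constants. The order $n^{-1}$ can also be obtained from the inequality of Hoeffding (1963) and the peeling argument of Audibert and Tsybakov (2007, Lemma 3.1). That route does not recover Liang's bound, since its constant grows like $b^{-2}$ for a small bandwidth $b$, whereas his grows like $b^{-1}$.

The new observation here concerns the marginal density held constant beyond the critical point of the Bayes test. This function is a probability density on the interval where errors can occur. A multiple of it bounds the second moment of a summand of the test statistic, and also controls the product of that summand with its mean. One Gaussian-type error bound therefore holds everywhere. It needs no centering and no Bernstein correction term, and no concentration inequality has to be quoted.

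From Liang's proof we retain the unbiasedness of the test statistic and the change of variable in a neighborhood of the critical point. The exponential moment method is classical; see Chernoff (1952).

Section 2 recalls the decision problem. Section 3 gives the upper bound, with one lemma proved in the Appendix. Section 4 gives the lower bound.

## 2. The Testing Problem and Its Bayes Solution

Given $\Theta=\theta>0$, let $X$ be uniform on $(0,\theta)$, and let $\Theta$ have a prior $G$ with finite mean. The marginal density $f(x)=\int_{[x,\infty)}\theta^{-1}dG(\theta)$, $x>0$, is nonincreasing. Denote its distribution function by $F$.

For a known $\theta_0>0$, action $0$ asserts $\theta\le\theta_0$ and has loss $(\theta-\theta_0)_+$. Action $1$ asserts $\theta>\theta_0$ and has loss $(\theta_0-\theta)_+$. If $\delta(x)$ is the probability of action $1$ at $X=x$, Fubini's theorem gives the Bayes risk

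$$R(G,\delta)=\int_0^\infty\delta(x)H(x)\,dx+\int(\theta-\theta_0)_+\,dG(\theta),$$

where

$$H(x)=\int_{[x,\infty)}\frac{\theta_0-\theta}{\theta}\,dG(\theta)=(\theta_0-x)f(x)+F(x)-1. \tag{2.1}$$

Hence $\delta_G=\mathbf 1\{H\le0\}$ is a Bayes test. The function $H$ is nonincreasing on $(0,\theta_0)$ and nonpositive on $[\theta_0,\infty)$. The critical point of $\delta_G$ is $a=\sup\{0<x<\theta_0:H(x)>0\}$, with $\sup\emptyset=0$.

## 3. The Empirical Bayes Test

### 3.1. Framework

The past observations $X_1,\dots,X_n$ are independent with density $f$, and independent of the current pair $(X,\Theta)$. An empirical Bayes test is a measurable function $\delta_n(x)=\delta_n(x;X_1,\dots,X_n)$ with values in $[0,1]$. Its risk $R(G,\delta_n)$ is averaged over the past observations, so its regret is

$$\rho(G,\delta_n)=R(G,\delta_n)-R(G,\delta_G)=\int_0^\infty|H(x)|\,E|\delta_n(x)-\delta_G(x)|\,dx. \tag{3.1}$$

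Fix an integer $r\ge1$. As in Liang (2002), $\mathcal G$ consists of the priors that satisfy the following conditions for some positive $m$, $c$ and $B_0$:

- **[G1]** $G$ has finite mean.
- **[G2]** $0<a<\theta_0$.
- **[G3]** On $(0,\theta_0+m)$, $f$ is a polynomial of degree between $1$ and $r$.
- **[G4]** $f'\le-B_0$ on $(a-c,a+c)$, where $0<a-c<a+c<\theta_0$.

### 3.2. Liang's test

Let $K$ be a measurable function that vanishes outside $[0,1]$ and satisfies

$$|K|\le k_0,\qquad \int_0^1K(t)\,dt=1,\qquad \int_0^1t^lK(t)\,dt=0\quad(l=1,\dots,r).$$

In particular, $k_0\ge1$. For a fixed bandwidth $0<b<m$, put

$$H_n(x)=\frac1n\sum_{j=1}^n\left[\frac{\theta_0-x}{b}K\Big(\frac{X_j-x}{b}\Big)-\mathbf 1\{X_j\ge x\}\right].$$

The test $\delta_n^*$ takes action $1$ exactly when $x\ge\theta_0$ or $H_n(x)<0$.

### 3.3. Rate of convergence of $\delta_n^*$

Let $G\in\mathcal G$. Then $H(a)=0$ and $H'(x)=(\theta_0-x)f'(x)$ on $(0,\theta_0)$. Define

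$$\kappa=\frac{\theta_0k_0}{b},\qquad A=\frac{\theta_0^2k_0^2}{b},\qquad \beta=\min_{|x-a|\le c}|H'(x)|,\qquad h_\pm=|H(a\pm c)|,\qquad h=\min(h_-,h_+).$$

By [G4], $\beta$, $h$ and $f(a)$ are positive. The function described in the Introduction is

$$q(x)=f(\min(x,a))=\max\{f(x),f(a)\}.$$

By (2.1),

$$\int_0^{\theta_0}q(x)\,dx=F(a)+(\theta_0-a)f(a)=1+H(a)=1. \tag{3.2}$$

**Lemma 3.1.** *For $G\in\mathcal G$, $n\ge1$ and $0<x<\theta_0$,*

$$P\{H(x)H_n(x)\le0\}\le\exp\left\{-\frac{nH^2(x)}{4Aq(x)}\right\}.$$

The lemma is proved in the Appendix. Integrating it gives the main theorem.

**Theorem 3.1.** *For every $G\in\mathcal G$ and every $n\ge1$,*

$$\rho(G,\delta_n^*)\le\frac{2A}{n}\left(\frac{f(a-c)+f(a)}{\beta}+\frac1h\right). \tag{3.3}$$

*Proof.* The tests $\delta_n^*$ and $\delta_G$ can differ at $x$ only if $x<\theta_0$ and $H(x)H_n(x)\le0$. By (3.1) and Lemma 3.1,

$$\rho(G,\delta_n^*)\le\int_0^{\theta_0}|H|\,e^{-nH^2/(4Aq)}\,dx.$$

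On each of $(a-c,a)$ and $(a,a+c)$, bound $q$ by its value $\bar q$ at the left endpoint and substitute $t=|H(x)|$. The interval contributes at most

$$\frac1\beta\int_0^\infty t\,e^{-nt^2/(4A\bar q)}\,dt=\frac{2A\bar q}{n\beta}.$$

Elsewhere $|H|\ge h$, so the inequality $e^{-y}\le1/(2y)$ for $y>0$ bounds the integrand by $2Aq/(nh)$. By (3.2), this contributes at most $2A/(nh)$. $\square$

In the present notation, the bound in Theorem 3.1 of Liang (2002) is

$$\frac{2A}{n}\Big(\frac1{h_-}+\frac1{h_+}\Big)+\frac1{2n}\Big(\frac a{h_-}+\frac{\theta_0}{h_+}\Big)+\frac1{n\beta}\Big(\frac1{2c_1}+\frac1{2c_2}\Big), \tag{3.4}$$

where

$$\frac1{2c_1}=2Af(a-c)+\frac12+\frac23(\kappa+1)h_-,\qquad \frac1{2c_2}=2Af(a)+\frac12+\frac23(\kappa+1)h_+.$$

The right side of (3.3) is obtained from (3.4) by deleting positive terms. Thus Liang's theorem follows, with its explicit constant, for every $n$.

## 4. A Lower Bound for the Minimax Regret

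Liang (2002, Theorem 4.1) also states that the minimax regret over $\mathcal G$ is at least a positive multiple of $n^{-1}$. He computes a Hellinger distance for two particular priors with $\theta_0=1/2$, and applies a lemma for whose proof he refers to an analogous argument in Liang (2000). We also use the two-point method of Le Cam (1973). By taking mixtures we bound the likelihood ratio pointwise, so that no distance has to be computed.

The class $\mathcal G$ is nonempty for every $\theta_0$ and $r$. Indeed, with $T=3\theta_0/2$, the prior density $2\theta/T^2$ on $(0,T)$ gives $f(x)=2(T-x)/T^2$ and $H(x)=(T-x)(\theta_0/2-x)/T^2$ on $(0,T)$.

Fix any $G\in\mathcal G$ and put $M=\theta_0+m$. Let $G_w$ be the mixture of $G$, with weight $1-w$, and the point mass at $M$, with weight $w$. Its marginal density is $f_w=(1-w)f+wg$, where $g$ is the uniform density on $(0,M)$. On $(0,\theta_0)$, the function (2.1) for this prior is

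$$H_{G_w}=(1-w)(H-t_w),\qquad t_w=\frac{mw}{M(1-w)}. \tag{4.1}$$

Choose $0<u\le1/4$ so small that $t_{2u}\le H(a-c/2)$. For $0\le w\le2u$, the critical point $a_w$ of $G_w$ solves $H(a_w)=t_w$ and lies in $[a-c/2,a]$. Hence $G_w\in\mathcal G$, with constants $m$, $c/2$ and $B_0/2$. Let $\Gamma=\max_{[a-c,a]}|H'|$.

**Theorem 4.1.** *For every $n\ge1$ and every empirical Bayes test $\delta_n$,*

$$\sup_{G'\in\mathcal G}\rho(G',\delta_n)\ \ge\ \sup_{0\le w\le2u}\rho(G_w,\delta_n)\ \ge\ \frac{t_u^2}{128\,\Gamma n}.$$

*Proof.* Put $\varepsilon=1/(2\sqrt n)$ and $v=(1+\varepsilon)u\le2u$. Then

$$t_v-t_u\ge\varepsilon t_u,\qquad |f_v-f_u|=\varepsilon u|g-f|\le\varepsilon f_u.$$

Write $E_w$ for expectation under $G_w$. The likelihood ratio $L=\prod_{j=1}^n f_v(X_j)/f_u(X_j)$ satisfies $E_uL=1$ and $E_u(L-1)^2\le(1+\varepsilon^2)^n-1<1$. By the Cauchy–Schwarz inequality,

$$E_v\delta_n(x)-E_u\delta_n(x)=E_u\big[(L-1)(\delta_n(x)-\tfrac12)\big]\le\tfrac12.$$

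For $a_v<x<a_u$, the Bayes action is $0$ under $G_u$ and $1$ under $G_v$. The two error probabilities $E_u\delta_n(x)$ and $1-E_v\delta_n(x)$ therefore sum to at least $1/2$. Now use (3.1), (4.1), the inequalities $1-u\ge1-v\ge1/2$, and the substitution $y=H(x)$:

$$\begin{aligned}
\rho(G_u,\delta_n)+\rho(G_v,\delta_n)&\ge\frac14\int_{a_v}^{a_u}\min\{H-t_u,\,t_v-H\}\,dx\\
&\ge\frac1{4\Gamma}\int_{t_u}^{t_v}\min\{y-t_u,\,t_v-y\}\,dy=\frac{(t_v-t_u)^2}{16\,\Gamma}\ge\frac{t_u^2}{64\,\Gamma n}.
\end{aligned}$$

One of the two regrets is at least half of this. $\square$

## 5. Concluding Remarks

Theorems 3.1 and 4.1 recover both theorems of Liang (2002). The constant in (3.3), like the one in (3.4), depends on the prior, and we do not claim that it is bounded over all of $\mathcal G$.

It is bounded on the family $\{G_w:0\le w\le2u\}$ of Section 4. For these priors, the quantities corresponding to $\beta$ and $h$ are at least $\beta/2$ and $\beta c/4$, and the two density values in (3.3) are at most $f(a-c)+1/M$. Thus every prior in $\mathcal G$ lies on a segment over which the minimax regret has exact order $n^{-1}$, and $\delta_n^*$ attains that order uniformly on the segment.

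## 6. Appendix

**Proof of Lemma 3.1**

Fix $0<x<\theta_0$, and write $H$ and $q$ for $H(x)$ and $q(x)$. The statistic $H_n(x)$ is the average of $n$ independent copies of $V=W-J$, where

$$W=\frac{\theta_0-x}{b}K\Big(\frac{X-x}{b}\Big),\qquad J=\mathbf 1\{X\ge x\},\qquad |W|\le\kappa J.$$

On $[0,1]$, the function $t\mapsto f(x+bt)$ is a polynomial of degree at most $r$ and is bounded by $f(x)$. Hence

$$EW=(\theta_0-x)\int_0^1K(t)f(x+bt)\,dt=(\theta_0-x)f(x),\qquad EW^2\le Af(x),$$

and so $EV=H$. We must have $\kappa>1$, since otherwise $V\le0$ for every $x$, contrary to $H>0$ on $(0,a)$. Thus $|V|\le2\kappa$ and $\theta_0\le\kappa\theta_0\le A$.

Integrating $H'(s)=(\theta_0-s)f'(s)$ between $a$ and $x$, and using $f'\le0$, gives $|H|\le\theta_0|f(x)-f(a)|$. Therefore $|H|\le\theta_0q$. Since $H\ge0$ for $x\le a$, we also have $-H\le A(q-f(x))$. As $WJ=W$ and $EW\ge0$, it follows that

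$$|HV|\le2Aq,\qquad EV^2=EW^2-EW-H\le Aq.$$

Put $Y=HV/(2Aq)$, so that $|Y|\le1$. The event $\{HH_n(x)\le0\}$ says that the sum of $n$ independent copies of $Y$ is nonpositive. Markov's inequality and the bound $e^{-y}\le1-y+y^2$ for $|y|\le1$ give

$$P\{HH_n(x)\le0\}\le\big(Ee^{-Y}\big)^n\le\Big(1-\frac{H^2}{2Aq}+\frac{H^2}{4Aq}\Big)^n\le\exp\Big\{-\frac{nH^2}{4Aq}\Big\}.\qquad\square$$

## REFERENCES

Audibert, J.-Y. and Tsybakov, A. B. (2007). "Fast learning rates for plug-in classifiers", *The Annals of Statistics*, **35**, 608-633.

Chernoff, H. (1952). "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations", *The Annals of Mathematical Statistics*, **23**, 493-507.

Gupta, S. S. and Hsiao, P. (1983). "Empirical Bayes rules for selecting good populations", *Journal of Statistical Planning and Inference*, **8**, 87-101.

Hoeffding, W. (1963). "Probability inequalities for sums of bounded random variables", *Journal of the American Statistical Association*, **58**, 13-30.

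Karunamuni, R. J. (1999). "Optimal rates of convergence of monotone empirical Bayes tests for uniform distributions", *Statistics & Decisions*, **17**, 63-85.

Le Cam, L. (1973). "Convergence of estimates under dimensionality restrictions", *The Annals of Statistics*, **1**, 38-53.

Liang, T. (1990). "On the convergence rates of a monotone empirical Bayes test for uniform distributions", *Journal of Statistical Planning and Inference*, **26**, 25-34.

Liang, T. (2000). "On optimal convergence rate of empirical Bayes tests", Technical Report, as cited in Liang (2002).

Liang, T. (2002). "Optimal convergence rate of empirical Bayes tests for uniform distributions", *Journal of the Korean Statistical Society*, **31**, 33-43.

Robbins, H. (1956). "An empirical Bayes approach to statistics", *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, **1**, 157-163.

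Tahir, M. (1992). "Convergence rates for empirical Bayes two-action problems: the uniform $U(0,\theta)$ distribution", *Journal of Applied Mathematics and Stochastic Analysis*, **5**, 167-175.

Van Houwelingen, J. C. (1987). "Monotone empirical Bayes test for uniform distributions using the maximum likelihood estimator of a decreasing density", *The Annals of Statistics*, **15**, 875-879.
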